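\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}

\title{Where does Fock--space localization end for three fermions with a random two--body interaction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three spinless fermions in $\ell$ orbitals with independent single--particle energies, uniform on $[-1,1]$, and a real Gaussian two--body interaction with matrix elements of size $U$. We prove that for $\ell\to\infty$, and up to arbitrarily small powers of $\ell$, Fock--space localization ends and GOE statistics begins at the same coupling $U=\ell^{-2}$, as predicted by \AA berg's criterion. For $\ell^{-3+\varepsilon}\le U\le\ell^{-2-\varepsilon}$, almost all eigenstates are close to single Slater determinants and the levels have Poisson statistics. For $\ell^{-2+\varepsilon}\le U\le\ell^{-1-\varepsilon}$, and inside the central third of the band, the levels have GOE statistics and every eigenstate is delocalized, with a nearly microcanonical one--body density matrix. The correlations between many--body matrix elements are kept exactly.
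\end{abstract}

The statistical theory of nuclei, atoms and quantum dots rests on a replacement. A Hamiltonian with one-- and two--body terms is exchanged for a member of the Gaussian Orthogonal Ensemble (GOE)~\cite{guhr}. The two matrices look very different. A two--body operator is sparse in the basis of Slater determinants, and each of its matrix elements recurs once for every state of the spectator particles. Numerical work has long supported the replacement when the interaction is strong~\cite{tbre}. When it is weak, the eigenstates may instead be localized in Fock space~\cite{agkl}.

Rupp, Weidenm\"uller and Richert~\cite{rwr} asked whether such localization occurs in nuclei. They identified a shell model with random two--body matrix elements as the right setting, but regarded it as analytically inaccessible. They therefore studied a chain of particle--hole classes and \emph{assumed} a GOE within each class, noting that this may exaggerate the mixing. The assumption first meets the difficulty of spectators in a class with three quasiparticles. In the present paper we decide when it is valid for the corresponding problem of three identical fermions.

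The expected answer is due to \AA berg~\cite{aberg}, Shepelyansky and Sushkov~\cite{ss}, and Jacquod and Shepelyansky~\cite{js}. Chaos should set in when a matrix element exceeds the spacing of the directly coupled states, which is much larger than the many--body level spacing. The evidence is perturbative and numerical. It has also been proposed that level repulsion and ergodicity have different thresholds~\cite{wpi}, and the problem with many particles has a long history~\cite{mf}. The lack of proofs for two--body ensembles is recalled in the recent review~\cite{ur}.

Transitions of this kind have been proved for ultrametric, block and band matrices~\cite{vsw,syy,yy,drogin} and for Rosenzweig--Porter models~\cite{ceh}. The random parts of those matrices have independent entries. To our knowledge, no earlier work proves both phases, with matching exponents, for a random two--body interaction. We now define the model.

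There are $\ell$ orbitals, $n=\binom\ell2$ pairs and $N=\binom\ell3$ Slater determinants $I=\{i,j,k\}$. The Hamiltonian is the restriction to three particles of
\begin{equation}
H=\sum_i\epsilon_i\,a_i^\dagger a_i+U\sum_{i<j,\;k<l}V_{ij,kl}\,a_i^\dagger a_j^\dagger a_la_k=\hat\epsilon+U\hat V .
\end{equation}
The $\epsilon_i$ are independent and uniform on $[-1,1]$. The matrix $V$ is an independent $n\times n$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. We write $E_I=\epsilon_i+\epsilon_j+\epsilon_k$, and $f_2$, $f_3$ for the densities of sums of two and of three single--particle energies. Put
\begin{equation}
\Gamma=nU^2,\qquad D=n\Gamma=(nU)^2 .
\end{equation}
Up to constants, $\Gamma$ is the golden--rule width, $D$ counts the directly coupled states within that width, and $N\Gamma\asymp D\ell$ counts all states within it. \AA berg's criterion reads $D\approx1$.

Three questions arise. (i) For which $U$ are the eigenstates localized? (ii) For which $U$ are the level fluctuations those of the GOE? (iii) Is there a range of exponents between these regimes? To state the answers, let $\Theta_E$ be the point process of the unfolded eigenvalues $Nf_3(E)(\lambda_\mu-E)$ of $H$. Let $(\gamma_\psi)_{ij}=\langle\psi,a_j^\dagger a_i\psi\rangle$ be the one--body density matrix of $\psi$. Its microcanonical value at energy $\lambda$ is the diagonal matrix $\gamma^{\rm mc}_\lambda$ with entries $3f_2(\lambda-\epsilon_i)/(\ell f_3(\lambda))$.

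An event has \emph{overwhelming probability} if it fails with probability $O(\ell^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$ the bound $X\le\ell^\delta Y$ has overwhelming probability. Unnormalized Schatten norms are denoted by $\|\cdot\|_p$, and the operator norm by $\|\cdot\|$.

\begin{theorem}
Fix $\varepsilon>0$ and let $\ell\to\infty$.

{\rm(a)} Let $\ell^{-3+\varepsilon}\le U\le\ell^{-2-\varepsilon}$. For every $|E|<3$, $\Theta_E$ converges in law to the Poisson process of unit intensity. For every $\delta>0$, the expected fraction of normalized eigenvectors with $\max_I|\psi(I)|^2\le1-\delta$ tends to zero.

{\rm(b)} Let $\ell^{-2+\varepsilon}\le U\le\ell^{-1-\varepsilon}$. For every $|E|<1$, $\Theta_E$ converges in law to the bulk process of the GOE with unit intensity. For every $E_0<1$ there is $c>0$ such that all normalized eigenvectors with eigenvalue $|\lambda|\le E_0$ simultaneously satisfy
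\begin{equation}\label{ergodic}
\max_I|\psi(I)|^2\prec\frac1{N\Gamma},\qquad
\|\gamma_\psi-\gamma^{\rm mc}_\lambda\|_2\prec\ell^{-c}\,\|\gamma^{\rm mc}_\lambda\|_2 .
\end{equation}
\end{theorem}

For (a) we extract an independent random potential from the diagonal two--body elements and apply the fractional moments of Aizenman and Molchanov~\cite{am}. For (b) we switch on the interaction as a Brownian motion and follow resolvents along characteristics, as in Refs.~\cite{vsw,yy}. The passage from two--resolvent bounds to eigenvectors follows Refs.~\cite{ces,yy}. The passage from eigenvectors to level statistics follows the idea of Refs.~\cite{xyyy,yy}; see also Ref.~\cite{and}. The new point is the treatment of the spectators. All fluctuations which they cause are bounded by one quantity, the norm of the two--body density matrix of an energy window. That norm is controlled in turn by interpolation between Schatten classes. Interpolation is used for a related purpose, on global scales, in Ref.~\cite{bbvh}.

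We begin with the tools common to both parts. Regard the antisymmetric amplitude $\psi_{ijk}$ as a function of a pair $i<j$ and a spectator $k$. This defines a real map $J$ into $\mathbb C^n\otimes\mathbb C^\ell$ with $J^*J=3$. We have $\hat V=J^*(V\otimes1)J$, and the one--body operator with $\ell\times\ell$ matrix $A$ is $\hat A=J^*(1\otimes A)J$. In particular $\hat A\hat A^*\le3\widehat{AA^*}$. For an $N\times N$ matrix $Y$, let $Y^{jk}$ be the $n\times n$ blocks of $JYJ^*$. We define
\begin{equation}
\cE(Y)_{jk}=D^{-1}\tr Y^{jk},\qquad \cF(Y)=D^{-1}\sum_jY^{jj},\qquad
\cS(Y)=D^{-1}J^*\big[(Y^{jk})^T\big]_{jk}J .
\end{equation}
The maps $\cE$ and $\cF$ are completely positive, and $\tr(\hat AY)=D\tr(A\,\cE(Y))$. Let $F_\alpha$ be an orthonormal basis of the real symmetric $n\times n$ matrices and put $X_\alpha=(2/D)^{1/2}J^*(F_\alpha\otimes1)J$. Then $D^{-1/2}\hat V$ is a combination of the $X_\alpha$ with independent standard Gaussian coefficients, and
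\begin{equation}\label{cov}
\sum_\alpha X_\alpha YX_\alpha=\widehat{\cE(Y)}+\cS(Y),\qquad
\sum_\alpha X_\alpha YX_\alpha\le2\,\widehat{\cE(Y)}\quad\text{if }Y\ge0 .
\end{equation}
The inequality follows by completing the $F_\alpha$ to a basis of all matrices. We use that device in every sum of squares over $\alpha$.

The next lemma is a standard form of the matrix Burkholder inequality~\cite{px}. With constant coefficients it bounds the norm of a Gaussian matrix.

\begin{lemma}\label{mart}
Let $M_t=\sum_\alpha\int_0^tM_\alpha\,db_\alpha$ be a matrix martingale of size $\ell^{O(1)}$, driven by independent Brownian motions. Its brackets are $\mathcal B=\sum M_\alpha M_\alpha^*$ and $\mathcal B'=\sum M_\alpha^*M_\alpha$. Let $p$ be a fixed even integer or $\infty$. If $\int(\|\mathcal B\|_{p/2}+\|\mathcal B'\|_{p/2})\,dt\prec v^2$ with $v$ deterministic, then $\sup_t\|M_t\|_p\prec v$.
\end{lemma}

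\begin{proof}
Pass to the Hermitian dilation and stop when the integral reaches $\ell^\delta v^2$. For $q$ a multiple of $p$, It\^o's formula and H\"older's inequality bound the drift of $\|M\|_p^q$ by $C\|M\|_p^{q-2}\|\mathcal B\|_{p/2}$. Doob's and Markov's inequalities give the claim. For $p=\infty$, use a large finite $p$.
\end{proof}

Averages over the $\epsilon_i$ are estimated by a \emph{counting rule}. Take a fixed number of bounded functions of three energies, each of whose moduli has integral at most $z$ over any one argument. Evaluate them on a sequence of triples of orbitals, multiply, and sum over the triples. An orbital is \emph{new} in a triple if it has not occurred before. Integrating from the last triple to the first, we see that a triple with $r\ge1$ new orbitals contributes at most $C\ell^rz$ to the mean. A triple with none contributes at most $C$.

\medskip
We turn to the localized phase and prove part (a). Put
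\[
w=U\ell^{\varepsilon/4},\qquad d=\ell^{-4/3},\qquad R=|\hat\epsilon-E-\ii w|^{-1}.
\]
Let $\cR=\{I:|E_I-E|\le w\}$ be the set of resonant states and $\cN$ its complement. For diagonal $Y\ge0$ let $m(Y)=\max_i\sum_{I\ni i}Y_{II}$. The counting rule with $z=Cw\log\ell\le\ell^{-2}$ bounds all moments of $w\sum_{I\ni i}R_{II}$. Hence $m(R)\prec1/w$, and each orbital lies in $O_\prec(1)$ resonant states. Also, each interval of length $d$ contains $O_\prec(1)$ of the $\epsilon_i$.

Call an orbital \emph{isolated} if no other single--particle level lies within $d$ of it. With probability tending to one, no two resonant states share a pair, and every resonant state contains an isolated orbital. Indeed, the mean numbers of exceptions are $O(\ell^4w^2)$ and $O(\ell^3w(\ell d)^3+\ell^3wd)$. The last term counts triples with two levels within $2d$ of each other. We work on this event.

For each $I\in\cR$ choose an isolated orbital $k_I\in I$, and put $\xi_I=UV_{ij,ij}$, where $\{i,j\}=I\setminus\{k_I\}$. This variable enters $H$ only on the diagonal, at $I$ and at the states $\{i,j,k\}$ with $k\notin I$. Let $\cZ$ be the set of all these other states. Their energies differ from $E$ by at least $|\epsilon_k-\epsilon_{k_I}|/2\ge d/2$. So $\cZ\subset\cN$, and the two bounds $O_\prec(1)$ above give $m(1_\cZ R^2)\prec d^{-2}$. With $\mathsf V=U\hat V$, Lemma~\ref{mart} and Eq.~\eqref{cov} yield
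\begin{equation}\label{khin}
\|R^{1/2}\mathsf VR^{1/2}\|\prec U/w,\qquad \|1_\cZ R\,\mathsf VR^{1/2}\|\prec Ud^{-1}w^{-1/2}.
\end{equation}

By the first bound, the Born series of $G=(H_{\cN\cN}-E)^{-1}$ converges with ratio $O_\prec(\ell^{-\varepsilon/4})$, and $\|G\|\le2/w$. The matrix $Q=G\,\mathsf V_{\cN\cR}$ satisfies $\|R^{-1/2}Q\|\prec Uw^{-1/2}$, hence $\|Q\|\prec U/w$. Since $Q=(\hat\epsilon-E)^{-1}1_\cN\mathsf V(1_\cR-Q)$, the second bound gives $\|1_\cZ Q\|\prec U/d$. The same estimates hold when the $\xi_I$ are deleted from $H_{\cN\cN}$. By the resolvent identity, this deletion changes the Schur complement $H_{\cR\cR}-E-\mathsf V_{\cR\cN}Q$ by $O_\prec(U^3/d^2)=o(1/N)$ in norm. After the deletion, the Schur complement has the form
\begin{equation}
h=\operatorname{diag}(\xi_I+e_I)+B .
\end{equation}
Here $e_I$ is $E_I-E$ plus the other two diagonal interaction elements of $I$. The matrix $B$ collects the direct couplings and the excursions through $\cN$. The $\xi_I$ are independent of each other and of $e$ and $B$. Their common Gaussian density is denoted by $f_\xi$.

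We shall use twice the factorization
\begin{equation}\label{ostr}
\begin{pmatrix}A&b^T\\ b&A'\end{pmatrix}=S^T\big[(A-b^Tx)\oplus A'\big]S,\qquad
x=A'^{-1}b,\quad S=\begin{pmatrix}1&0\\x&1\end{pmatrix}.
\end{equation}
By Ostrowski's theorem~\cite{hj}, the ordered eigenvalues of the left side and of the direct sum differ by factors $1+O(\|x\|)$ when $\|x\|\le1/2$. Take first $x=Q$. The eigenvalues of $H-E$ in a window of size $O(1/N)$ then agree with those of $h$ up to $o(1/N)$. Each corresponding eigenvector is within $o(1)$ of a vector which solves the eigenvalue equation of $h$ up to $o(1/N)$. A Poisson process has no multiple points. It therefore suffices to prove Poisson statistics, and localization in such windows, for $h$.

Choose $\beta<1$ with $\ell^2w^\beta\le\ell^{-\varepsilon/2}$. For $r\ge1$, let $W_r(I)$ be the sum of $\prod_{j=1}^r|B_{I_{j-1}I_j}/U|^\beta$ over sequences of distinct resonant states $I=I_0,\dots,I_r$. Put $W_0(I)=|B_{II}/U|^\beta$. We truncate the Born series at a fixed order, with an error below any prescribed power of $\ell$, and use $|V_{ij,kl}|\prec1$. Then $\sum_IW_r(I)$ is bounded, up to $\prec$, by a sum over walks of bounded length which start in $\cR$. Each step changes at most two orbitals, and each later state $I'$ has weight at most $\min\{1,(w/|E_{I'}-E|)^\beta\}$.

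Such a walk visits at least $\max(r,1)+1$ states. Thus at least $n_r$ of its steps bring in a new orbital, where $n_r\ge1$ and $n_r\to\infty$. By the counting rule, the sum over walks has mean at most $C\ell^3w\,\ell^{-n_r\varepsilon/2}$. For a large fixed $r_0$ we obtain, in probability,
\begin{equation}\label{paths}
\frac1{NU}\sum_{I\in\cR}\Big(\sum_{r<r_0}W_r(I)+N\,W_{r_0}(I)\Big)\to0 .
\end{equation}
We also have, in probability,
\begin{equation}\label{lln}
\frac{|\cR|}{(NU)^2}\to0,\qquad \frac1{Nf_3(E)}\sum_{I\in\cR}f_\xi(e_I)\to1 .
\end{equation}
The first limit follows from $\EE|\cR|\le CNw$. In the second, the terms are independent given the $\epsilon_i$, and each is $O(1/NU)$. The sum of their conditional means has expectation $1+o(1)$ and variance $O(1/NU+1/\ell)$. From now on we fix everything except the $\xi_I$, assume Eqs.~\eqref{paths} and \eqref{lln}, and average over the $\xi_I$.

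Let $h^{(I)}$ be $h$ without row and column $I$, and let $B_I$ be the off--diagonal part of that column. For real $\lambda$ put
\[
x_I=(h^{(I)}-\lambda)^{-1}B_I,\qquad \xi_I(\lambda)=\lambda-e_I-B_{II}+B_I^Tx_I .
\]
We expand $x_I$ in self--avoiding paths. The resolvent $g$ of any principal submatrix obeys $g_{I'I''}=-g_{I'I'}\sum_{I'''}B_{I'I'''}\,g^{(I')}_{I'''I''}$ for $I''\ne I'$, and $g^{(I')}$ does not depend on $\xi_{I'}$. The average of $|g_{I'I''}|^\beta$ over $\xi_{I'}$ and $\xi_{I''}$ is at most $CU^{-\beta}$, also for $I'=I''$~\cite{am}. Stopping the expansion at length $r_0$ gives
\[
\EE\|x_I\|^\beta\le C\sum_{1\le r<r_0}W_r(I)+CN\,W_{r_0}(I).
\]
Moreover $\|B_I/U\|^\beta\le W_1(I)$, and $|f_\xi(y)-f_\xi(y')|\le CU^{-1}\min\{1,|y-y'|/U\}$. Since $f_\xi$ is even, it follows that, uniformly for $\lambda=O(1/N)$,
\begin{equation}\label{small}
\frac1{NU}\sum_I\EE\min\{1,\|x_I\|\}\to0,\qquad
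\frac1N\sum_I\EE\big|f_\xi(\xi_I(\lambda))-f_\xi(e_I)\big|\to0 .
\end{equation}

Let $h_{I,\lambda}$ be $h$ with $\xi_I$ replaced by $\xi_I(\lambda)$. It has the eigenvalue $\lambda$, with eigenvector $(1,-x_I)$. The eigenvalues of $h$ satisfy $\partial\lambda_\mu/\partial\xi_I=|\psi_\mu(I)|^2$. A change of variables therefore gives, for $\Phi\ge0$,
\begin{equation}\label{palm}
\EE\sum_\mu|\psi_\mu(I)|^2\,\Phi(\lambda_\mu,h)=\EE\int f_\xi(\xi_I(\lambda))\,\Phi(\lambda,h_{I,\lambda})\,d\lambda .
\end{equation}
We sum over $I$. By Eqs.~\eqref{lln} and \eqref{small}, the unfolded spectrum $\Theta$ of $h$ has intensity $1+o(1)$ on bounded sets.

Next apply Eq.~\eqref{ostr} with $x=x_I$ to both $h-\lambda$ and $h_{I,\lambda}-\lambda$. The scalar block vanishes for the second matrix. For the first it is $\xi_I-\xi_I(\lambda)$, which is much larger than $1/N$ with probability tending to one. So for small $\|x_I\|$, the local spectrum of $h_{I,\lambda}$ is close to that of $h$ with the point $\lambda$ added. Let $\chi\ge0$ be smooth with compact support, and put $F(t)=\EE e^{-t\Theta(\chi)}$. Equations \eqref{lln}--\eqref{palm} give
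\[
-F'(t)=F(t)\int\chi e^{-t\chi}+o(1),\qquad 0\le t\le1 .
\]
Hence $F(1)\to\exp(-\int(1-e^{-\chi}))$, the Laplace functional of the Poisson process.

Taking $1-|\psi_\mu(I)|^2$ for $\Phi$ in Eq.~\eqref{palm} inserts the factor $\|x_I\|^2/(1+\|x_I\|^2)$ on the right. Thus $1-\sum_I|\psi_\mu(I)|^4$, summed over a window of size $O(1/N)$, tends to zero in mean. For $H$ it follows that the expected number of eigenvalues in $[E,E+1/N]$ with $\max_I|\psi(I)|^2>1-\delta$ has lower limit at least $f_3(E)$. Integration over $E$ and Fatou's lemma complete the proof of (a).

\medskip
We now cross the border and prove part (b). All estimates are uniform for $E$ in a compact subset of $(-1,1)$. The Stieltjes transform $m_2(z)=\int f_2(y)(y-z)^{-1}dy$ is bounded and H\"older continuous of order $1/2$ on the closed upper half--plane. We define
\begin{equation}
\sigma=\operatorname{diag}\big(m_2(E-\epsilon_i+\ii0)\big),\qquad s=\im\sigma,\qquad \gamma_0=3s/\tr s .
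\end{equation}
The entries $s_i=\pi f_2(E-\epsilon_i)$ are bounded below because $|E|<1$. Let $P$ be the Hilbert--Schmidt projection onto the matrices orthogonal to $s$. Every one--body operator splits as
\begin{equation}\label{split}
\hat A=\tr(\gamma_0A)+\hat A^\circ,\qquad A^\circ=A-\tfrac13\tr(\gamma_0A)\perp s,\qquad\|A^\circ\|_2\le C\|A\|_2 .
\end{equation}

For $t,u\in[0,1]$ we put
\begin{equation}
H_t=\frac{\hat\epsilon-E}\Gamma+\sum_\alpha X_\alpha b_\alpha(t),\quad \eta=1+u-t,\quad
G=(H_t-\eta\hat\sigma)^{-1},\quad R=|H_t-\ii\eta|^{-1}.
\end{equation}
We may identify $H_1$ with $(H-E)/\Gamma$. With $G^+=G$ and $G^-=G^*=\bar G$, the quantities to be followed are
\begin{equation}
\Xi=\cE(G)-\sigma,\qquad \rho=\cF(\im G),\qquad T^\pm(A)=\cE(G\hat AG^\pm).
\end{equation}
They are the error in the self--energy, the two--body density matrix of the window, and the propagators of one--body observables. Norms of $T^\pm$ refer to the Hilbert--Schmidt space unless stated otherwise. The resolvent identity and $\|G\|\le C/\eta$ give
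\begin{equation}\label{ward}
G=R^{1/2}O(1)R^{1/2},\qquad \im G=\eta G\hat sG^*=\eta G^*\hat sG\asymp\eta GG^*\asymp\eta G^*G\asymp\eta R^2 ,
\end{equation}
where $O(1)$ is a matrix of bounded norm. In particular,
\begin{equation}\label{top}
\eta\,T^-(s)=\eta\,(T^-)^*(s)=s+\im\Xi .
\end{equation}

\AA berg's criterion enters through the initial data. The next lemma says that the sparse network of resonant transitions has a spectral gap.

\begin{lemma}\label{init}
Let $R_0=|H_0-\ii|^{-1}$. There are $c_0,c_1>0$ such that at $t=0$, for each $u$, with overwhelming probability,
\[
\|\cE(R_0)\|\prec1,\qquad \|\cF(R_0)\|+\|\Xi\|\le\ell^{-c_1},\qquad \|T^+\|,\ \|PT^-P\|\le\frac1{1+2c_0}.
\]
\end{lemma}

\begin{proof}
Put $x_I=(E_I-E)/\Gamma$. For a kernel with $|\kappa(\epsilon_i,\epsilon_j,\epsilon_k)|\le C/(1+|x_I|)$, let
\[
W_{ij}=D^{-1}\sum_{k\ne i,j}\kappa,\qquad \bar W_{ij}=(\ell-2)D^{-1}\EE_k\kappa\qquad(i\ne j),
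\]
with zero diagonal. Here $\EE_k$ averages over $\epsilon_k$. We expand $\EE\|W-\bar W\|_{2q}^{2q}$ as a sum over closed chains of $2q$ triples. A term vanishes unless each of its $2q$ indices $k$ occurs a second time. Hence at least $q/2$ triples contain fewer than two new orbitals, the starting orbital being counted separately. The counting rule with $z=C\Gamma\log\ell$ bounds the sum by $C\ell(\log\ell)^{2q}(D^{-1}+\ell^{-1})^{q/2}$. The same expansion applies to a row sum. So the norm and the row sums of $W-\bar W$ are $O_\prec(\ell^{-c})$.

Given $\epsilon_i$, the entries of row $i$ of $\bar W$ are independent and $O(\ell^{-1}\log\ell)$. The row sums of $\bar W$ and of $|\bar W|$ are therefore within $O_\prec(\ell^{-1/2})$ of their conditional means. The counting rule also gives $|W_{ij}|\prec(1+\ell\Gamma)/D$. The choice $\kappa=|x_I-\ii|^{-1}$ now proves the bounds on the diagonal matrices $\cE(R_0)$ and $\cF(R_0)$.

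At $t=0$, $G$ is diagonal with entries $G_I=(x_I-(1+u)\hat\sigma_{II})^{-1}$. Let $\kappa=G_I^2$ or $\kappa=G_I-(x_I-\ii)^{-1}$. Freezing $\sigma_k$ at $\epsilon_k=y:=E-\epsilon_i-\epsilon_j$ changes $\EE_k\kappa$ by $O(\Gamma^{3/2})$. The frozen kernel decays as $x_I^{-2}$ and has its poles in the upper half--plane, so its integral over the whole line vanishes. Its average is thus at most $C\Gamma/(1+||y|-1|/\Gamma)$. Consequently $\EE_j|\EE_k\kappa|=O(\Gamma^{3/2})$. Since $\Gamma^{-1}\EE_j\EE_k(x_I-\ii)^{-1}=m_2(E-\epsilon_i+\ii\Gamma)$, the bound on $\Xi$ follows.

The maps $T^\pm$ preserve the diagonal matrices. There they act by $T^-_{ij}=D^{-1}\sum_{I\ni i,j}|G_I|^2$ and $T^+_{ij}=D^{-1}\sum_{I\ni i,j}G_I^2$. Equation~\eqref{top} and $\hat s_{II}\ge(1+c)s_i$ for $I\ni i$ give $|T^+_{ii}|\le T^-_{ii}\le1-c$. We have just seen that the off--diagonal part of $(T^+_{ij})$ has norm $o(1)$. Each off--diagonal matrix unit $E_{ij}$ is an eigenvector of $T^\pm$, and its eigenvalue has modulus at most $(T^-_{ii}T^-_{jj})^{1/2}$.

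It remains to bound the positive semidefinite matrix $(T^-_{ij})$ on real vectors $v=(s_iy_i)_i\perp s$. By Eq.~\eqref{top},
\[
\langle v,T^-v\rangle\le(1+o(1))\|v\|^2-\tfrac12\sum_{ij}W_{ij}(y_i-y_j)^2,\qquad \kappa=s_is_j|G_I|^2 .
\]
We may replace $W$ by $\bar W$, and $\bar W_{ij}\ge c/\ell$ whenever $|E-\epsilon_i-\epsilon_j|\le1$. Join $i$ and $j$ in that case, and put $a=(1-|E|)/2$. Positive levels are joined to all levels in $[E-a,E]$, negative levels to all in $[E,E+a]$, and levels in $[-\frac12,\frac12]$ to both groups. Any two orbitals are thus connected by at least $c\ell^3$ walks of length four. Summing the Cauchy--Schwarz inequality over these walks gives
\[
\sum_{ij}\bar W_{ij}(y_i-y_j)^2\ge c\ell^{-1}\sum_{ij}(y_i-y_j)^2\ge c'\|v\|^2 .\qedhere
\]
\end{proof}

The effect of the spectators is contained in the following three inequalities.

\begin{lemma}\label{alg}
Let $R\ge0$, $\Pi=\|\cF(R)\|$, and let $G$ be any matrix of the form $R^{1/2}O(1)R^{1/2}$. For all $Y$,
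\begin{gather}
\|\cS(G)\|\le C\Pi,\qquad \|R^{1/2}\cS(R^{1/2}YR^{1/2})R^{1/2}\|_2\le C\Pi\,\|R\|\,\|Y\|_2,\label{exch}\\
\sum_\alpha\cE(GX_\alpha Y)^*\,\cE(GX_\alpha Y)\le C\,\Pi^2\,\cE(Y^*Y).\label{fluct}
\end{gather}
\end{lemma}

\begin{proof}
The blocks of $G$ factorize as
\begin{equation}\label{fact}
G^{jk}=x_jy_k^*,\qquad \sum_jx_jx_j^*\le CD\,\cF(R),\qquad\sum_jy_jy_j^*\le CD\,\cF(R).
\end{equation}
Let $G^\sharp$ have the blocks $(G^\sharp)^{jk}=G^{kj}$. Then $\langle\phi,G^\sharp\phi'\rangle=\sum_{jk}\langle x_k^*\phi_j,y_j^*\phi'_k\rangle$, so $\|G^\sharp\|\le CD\Pi$ by the Cauchy--Schwarz inequality. The block matrix in $\cS(G)$ is the transpose of $G^\sharp$. This proves the first bound.

The map in the second bound therefore has norm at most $C\Pi\|R\|$ with respect to the operator norm. It is symmetric under the pairing $\tr(YY')$, so the same holds for the trace norm. Interpolation gives the Hilbert--Schmidt bound.

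Finally, $\cE(GX_\alpha Y)_{jk}=\sqrt2D^{-3/2}\tr(F_\alpha\sum_iY^{ik}G^{ji})$. Hence
\[
\sum_{\alpha,j}|\cE(GX_\alpha Y)_{jk}|^2\le2D^{-3}\|G^\sharp\|^2\sum_i\|Y^{ik}\|_2^2\le C\Pi^2\,\cE(Y^*Y)_{kk}.
\]
This holds in every orthonormal basis of $\mathbb C^\ell$, which gives Eq.~\eqref{fluct}.
\end{proof}

We also need a simple stability property. Let $H'$ and $Z$ be Hermitian, with norms and $1/\eta$ bounded by powers of $\ell$. Put $R'=|H'-\ii\eta|^{-1}$, and suppose that $\|R'^{1/2}ZR'^{1/2}\|\le\delta\le1/2$. Then
\begin{equation}\label{stab}
(H'+Z-\ii\eta)^{-1}=(H'-\ii\eta)^{-1}+R'^{1/2}O(\delta)R'^{1/2},\qquad |H'+Z-\ii\eta|^{-1}\le CR'\log\ell .
\end{equation}
The first statement is the Neumann series. It also gives $\im(H'+Z-\ii y)^{-1}\le2R'$ for all $y\ge\eta$, and summation over dyadic $y$ gives the second. We apply this to $H'=H_0$ and $Z=H_t-H_0$, at a height equal to an arbitrarily small positive power of $\ell$. The hypothesis follows from Lemmas~\ref{mart} and \ref{init} and Eq.~\eqref{cov}. The result is the a priori bound
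\begin{equation}\label{apriori}
|H_t-\ii\eta|^{-1}\prec\eta^{-1}R_0\qquad(0\le t\le1,\ 0<\eta\le2).
\end{equation}

The main estimate concerns a window which contains about $K$ levels, where $K$ is an arbitrarily small power of $\ell$.

\begin{proposition}
Let $K=\ell^\zeta$ with $0<\zeta\le\min(c_1/2,1/3)$. Put $\eta=K/(D\ell)$, $R=|H_1-\ii\eta|^{-1}$ and $\omega=\tr(\gamma_0\sigma)$. Then
\begin{gather}
\|\cE(R)\|\prec1,\qquad\|\cF(R)\|\prec K^{-0.98},\qquad\max_IR_{II}\prec K^2,\label{P1}\\
\sup_{A\perp s,\ \|A\|_2=1}\eta^2\|R\hat AR\|_2\prec K^{-1/8}\ell^{-1/2},\label{P2}\\
\tr(H_1-\eta\omega)^{-1}=\tfrac13D\tr\sigma+O_\prec(D\ell K^{-1/7}).\label{P3}
\end{gather}
\end{proposition}

\begin{proof}
In the proof, $\eta=1+u-t$ is again the running scale. The parameter $u$ takes the value $1$ and the values $2^jK/(D\ell)<1$ with $j\ge0$. Fix an even $p$ with $n^{1/p}\le K^{0.01}$. We stop the flow when, for some $u$, equality is first reached in one of
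\begin{equation}\label{stop}
\begin{gathered}
\|\rho\|_p\le K^{-0.98},\qquad\|\Xi\|\le K^{-0.95},\qquad\max_I\im G_{II}\le K^2,\\
\|T^+\|,\ \|PT^-P\|\le\frac1{1+c_0-t}+\frac{K^{-0.9}}\eta .
\end{gathered}
\end{equation}
By Lemma~\ref{init} the inequalities are strict at $t=0$. We show that with overwhelming probability they remain strict up to and including the stopping time, so that the flow reaches $t=1$.

\emph{Consequences of Eq.~\eqref{stop}.} Functional calculus and Eq.~\eqref{ward} give
\[
R\le C\sum_{u'\ge u}\im G_{u'}+C|H_t-\ii|^{-1}.
\]
With Eq.~\eqref{apriori} we obtain
\begin{equation}\label{major}
\|\cE(R)\|\prec1,\quad \Pi\le\|\cF(R)\|_p\prec K^{-0.98},\quad R_{II}\prec K^2,\quad\|\cE(R^2)\|\le C/\eta .
\end{equation}
Put $\delta=\eta+K^{-0.9}$. By Eq.~\eqref{top},
\begin{equation}\label{perp}
T^-=\eta^{-1}(1-P)+T_\perp,\qquad \|T_\perp-PT^-P\|\le CK^{-0.95}/\eta,\qquad\|T_\perp\|\le C\delta/\eta .
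\end{equation}
Next, $\|R\hat AR\|_2^2\le C\eta^{-2}\tr(\hat A^*\im G\,\hat A\im G)$, and the trace is at most $D\max_\pm|\langle A,T^\pm A\rangle|$. In the eigenbasis of $R$, H\"older's inequality gives
\[
\|R^{1/2}\hat AR^{1/2}\|_2^3\le\|R^{1/2}\hat A\|_2\,\|\hat AR^{1/2}\|_2\,\|R\hat AR\|_2 .
\]
The squares of the first two factors are at most $3D\|\cE(R)\|\,\|A\|_2^2$. For $A\perp s$ we conclude that
\begin{equation}\label{eth}
\|R\hat AR\|_2^2\le CD\,\delta\,\eta^{-3}\|A\|_2^2,\qquad
\|R^{1/2}\hat AR^{1/2}\|_2^2\prec D\,\delta^{1/3}\eta^{-1}\|A\|_2^2 .
\end{equation}
For general $A$ the same bounds hold with $\delta$ replaced by $1$. Finally, It\^o's formula and Eq.~\eqref{cov} give
\begin{equation}\label{ito}
dG=-\sum_\alpha GX_\alpha G\,db_\alpha+G\Omega G\,dt,\qquad\Omega=\hat\Xi+\cS(G),\qquad\|\Omega\|\prec K^{-0.95}.
\end{equation}

\emph{The propagators.} With $Y=G\hat AG^\pm$, $\Omega^+=\Omega$ and $\Omega^-=\Omega^*$, we have
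\[
dT^\pm(A)=(T^\pm)^2(A)\,dt+\cE\big(G\,\cS(Y)G^\pm+G\Omega Y+Y\Omega^\pm G^\pm\big)dt-\sum_\alpha\cE\big(GX_\alpha Y+YX_\alpha G^\pm\big)db_\alpha .
\]
Pair the second term with a matrix $A'$. By Eqs.~\eqref{ward} and \eqref{exch}, the result is at most
\[
CD^{-1}\eta^{-1}(\Pi+\|\Omega\|)\,\|R^{1/2}\hat AR^{1/2}\|_2\,\|R^{1/2}\hat A'R^{1/2}\|_2 .
\]
By the trace of Eq.~\eqref{fluct}, the squared norms of the martingale coefficients sum to at most $C\Pi^2D^{-1}\|R\hat AR\|_2^2$. The adjoint coefficients have the same form, with $G$ and $G^*$ exchanged. We insert Eq.~\eqref{eth} and apply Lemma~\ref{mart} up to each dyadic value of $\eta$. This gives
\begin{equation}\label{ricc}
\begin{gathered}
T^\pm_t=T^\pm_0+\int_0^t(T^\pm)^2\,dt'+\mathrm{Err},\\
\|\mathrm{Err}\|\prec K^{-0.95}/\eta,\qquad\|P\,\mathrm{Err}\,P\|\prec K^{-0.95}\delta^{1/3}/\eta .
\end{gathered}
\end{equation}
By Eq.~\eqref{perp}, $P(T^-)^2P=(PT^-P)^2+O(K^{-1.9}\eta^{-2})$. Inserting Eq.~\eqref{stop} into the integral, we find
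\[
\|T^+\|,\ \|PT^-P\|\le\frac1{1+2c_0}-\frac1{1+c_0}+\frac1{1+c_0-t}+o(1)+O_\prec\Big(\frac{K^{-0.95}}\eta\Big).
\]
This is strictly smaller than the bound in Eq.~\eqref{stop}.

\emph{The self--energy.} The drift of $\Xi$ is $T^+(\Xi)+\cE(G\,\cS(G)G)$, and the second term has norm at most $C\Pi/\eta$. By Eq.~\eqref{fluct}, both brackets are at most $C\Pi^2/\eta$. With respect to the operator norm on matrices, $T^+$ is bounded by $C\|\cE(R^2)\|\le C/\eta$. On the Hilbert--Schmidt space it is bounded by $C\delta/\eta$. By the Riesz--Thorin theorem for Schatten classes, its norm on the $p$--th class is at most $C\delta^{2/p}/\eta$. This function has a bounded time integral. Gronwall's inequality gives $\|\Xi\|_p\prec\ell^{1/p}K^{-0.98}\le K^{-0.97}$.

\emph{The two--body density matrix.} As long as $\eta\ge1/K$, Eq.~\eqref{apriori} gives $\|\rho\|_p\prec K^{-0.99}$ and $\im G_{II}\prec K$. Afterwards $\delta\le2K^{-0.9}$. Since
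\[
\pm\im(G\Omega G)\le C\|\Omega\|\,\eta^{-1}\im G ,
\]
the drifts of $\rho$ and of $\im G_{II}$ contribute only a fraction $O_\prec(K^{-0.95})$ of the bounds in Eq.~\eqref{stop}.

The two brackets of $\cF(G)$ are complex conjugates of each other. Summation over $\alpha$ bounds the first by
\begin{equation}\label{brack}
2D^{-2}\sum_{jj'kk'}T^-(E_{jj'})_{kk'}\;G^{jk}(G^{j'k'})^* .
\end{equation}
We split $T^-$ as in Eq.~\eqref{perp}. The part $\eta^{-1}(1-P)$ contributes a positive matrix bounded by $C\cF(GG^*)/(D\ell\eta)\le C\rho/(K\eta)$.

For the other part we use Eq.~\eqref{fact} and form the block rows $\mathbf x=[x_1,\dots,x_\ell]$ and $\mathbf y=[y_1,\dots,y_\ell]$. The contribution of $T_\perp$ to Eq.~\eqref{brack} equals
\[
2D^{-2}\,\mathbf x\,\big[(\tilde T_\perp\otimes\mathrm{id})(\mathbf y^*\mathbf y)\big]\,\mathbf x^*,\qquad
\tilde T(A)_{jj'}=\sum_{kk'}T(E_{jj'})_{kk'}A_{kk'} .
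\]
On the Hilbert--Schmidt space, $\tilde T_\perp\otimes\mathrm{id}$ has norm $\|T_\perp\|\le C\delta/\eta$. It is also the difference of two completely positive maps, each of which sends the identity to a matrix of norm at most $C/\eta$. Its norm on the $p$--th Schatten class is therefore at most $C\delta^{2/p}/\eta$. By H\"older's inequality, the $(p/2)$--norm of Eq.~\eqref{brack} is at most
\[
\frac C\eta\Big(\frac{n^{1/p}\|\rho\|_p}K+\delta^{2/p}\|\cF(R)\|_p^2\Big)\prec\frac{K^{-1.96}}\eta\big(K^{-0.01}+K^{-1.8/p}\big).
\]
Lemma~\ref{mart} now improves the bound on $\|\rho\|_p$ by a power of $K$.

\emph{The diagonal entries.} Let $x=G^*|I\rangle$ and $y=G|I\rangle$. By Eq.~\eqref{cov}, the bracket of $G_{II}$ is at most $2D^{-1}\tr(\gamma_x\gamma_y)$. Equation~\eqref{ward} gives $\|x\|^2\le CK^2/\eta$ and $\|R^{-1/2}x\|^2\le CR_{II}$. Then Eqs.~\eqref{split} and \eqref{eth} yield
\[
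\|\gamma_x\|_2\prec K^2\big(\ell^{-1/2}\eta^{-1}+(D\delta^{1/3}/\eta)^{1/2}\big),
\]
and likewise for $y$. For $\eta\le1/K$ the bracket is thus $O_\prec(K^{3.7}/\eta)$. This improves the last remaining bound in Eq.~\eqref{stop}, and the flow reaches $t=1$.

\emph{Conclusion.} Take $t=1$ and $u=\eta=K/(D\ell)\le K^{-2}$. Equation~\eqref{P1} is contained in Eq.~\eqref{major}. The second error bound in Eq.~\eqref{ricc} gives
\[
\eta\|PT^\pm P\|\prec\eta+K^{-1.8}+K^{-0.95}K^{-0.3}\le3K^{-5/4}.
\]
So the first bound in Eq.~\eqref{eth} holds, up to $\prec$, with $K^{-5/4}$ in place of $\delta$. That is Eq.~\eqref{P2}.

Finally, $\tr G=\frac13D\tr(\sigma+\Xi)$. The difference between this trace and that of $g=(H_1-\eta\omega)^{-1}$ is $\eta\tr(g\,\hat\sigma^\circ G)$. By Eq.~\eqref{ward} its modulus is at most $C\eta\|R^{1/2}\hat\sigma^\circ R^{1/2}\|_2\|R\|_2\prec D\ell\,\delta^{1/6}$. This proves Eq.~\eqref{P3}.
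\end{proof}

The statements on eigenvectors follow at once. We apply the Proposition on a grid of energies $E$ with spacing $N^{-2}$. Every eigenvalue with $|\lambda|\le E_0$ lies within $\Gamma\eta$ of a grid point, and then $\psi\psi^*\le2\eta R$ and $\psi\psi^*\le2\eta^2R^2$. Equation~\eqref{P1} gives $|\psi(I)|^2\prec K^3/(D\ell)$, and $\zeta$ is arbitrarily small. Equations \eqref{split} and \eqref{P2} give $\|\gamma_\psi-\gamma_0\|_2\prec K^{-1/8}\ell^{-1/2}$. Since $\tr s=\pi\ell f_3(E)+O_\prec(\ell^{1/2})$, this proves Eq.~\eqref{ergodic}.

\medskip
It remains to determine the level statistics. We show that a last small portion of the two--body interaction can be replaced by a GOE matrix on the whole three--particle space. Let $L$ be a positive power of $\ell$, so small that the Proposition applies with $K=L^{100}$. Put $\tau=L/(D\ell)$. Running the flow up to time $1+\tau$ changes $D$ to $D+L/\ell$. After lowering $U$ by this negligible amount, it therefore suffices to treat $H_1+Z$, where $Z$ is an independent copy of $(\tau/D)^{1/2}\hat V$.

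Let $W$ be an independent $N\times N$ GOE matrix with unit off--diagonal variance. We define
\begin{gather*}
v=\ell\|\gamma_0\|_2^2\asymp1,\qquad Z'=\Big(\frac{\tau v}{D\ell}\Big)^{1/2}W,\qquad
\Sigma=\cE\Big(\big(H_1-\ii L^{10}/D\ell\big)^{-1}\Big),\\
\varsigma=\re\Big(\tr(\gamma_0\Sigma)-\frac v{3\ell}\tr\Sigma\Big),\qquad
H^\theta=H_1+\sqrt\theta\,Z+\sqrt{1-\theta}\,Z'-(1-\theta)\tau\varsigma .
\end{gather*}
Here $0\le\theta\le1$, and $|\varsigma|\prec1$. The shift $\varsigma$ compensates for the different pressure of distant levels under the two perturbations. Let $\lambda_\mu$ and $\psi_\mu$ be the eigenvalues and real eigenvectors of $D\ell H^\theta$.

Write $R_K=|H_1-\ii K/D\ell|^{-1}$. Lemma~\ref{mart} and Eqs.~\eqref{cov} and \eqref{P1} give
\[
\|R_K^{1/2}(H^\theta-H_1)R_K^{1/2}\|\prec(L/K)^{1/2}\qquad(K\ge L^2).
\]
Hence Eq.~\eqref{stab} is available at all these scales. At $K=L^2$ it gives
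\begin{equation}\label{count}
\big\|\cE\big(|H^\theta-\ii L^2/D\ell|^{-1}\big)\big\|\prec1,\qquad\sum_\nu|\lambda_\nu-\ii L^2|^{-1}\prec1 .
\end{equation}

At $K=L^{20}$ it shows that an eigenvector with $|\lambda_\mu|\le L^{20}$ has the form $R_K^{1/2}x$ with $\|x\|^2\le CK/(D\ell)$. Its component in the spectral subspace $|H_1|>L^{100}/(D\ell)$ therefore has norm $O(L^{-40})$. Moreover, $\hat A$ and $\hat A^*$ map the eigenvector, and its remaining component, to vectors of norm $O_\prec(L^{10}\ell^{-1/2}\|A\|_2)$. Between the remaining components we use Eq.~\eqref{P2} with $K=L^{100}$. For $\gamma_{\mu\nu}=D\,\cE(\psi_\mu\psi_\nu^*)$, Eq.~\eqref{split} then gives
\begin{equation}\label{offd}
\|\gamma_{\mu\nu}-\delta_{\mu\nu}\gamma_0\|_2\prec L^{-12}\ell^{-1/2}\qquad(|\lambda_\mu|,|\lambda_\nu|\le L^{20}).
\end{equation}

For three particles, the covariances of the two--body matrix elements are determined by these one--body matrices. In the fixed basis $\psi_\mu$, the covariances of $D\ell Z$ and of $D\ell Z'$ differ by $L\Delta_{\mu\nu}$ for the variance of the entry $(\mu,\nu)$. They differ by $L\Delta'_{\mu\nu}$ for the covariance of two diagonal entries. Here
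\[
\Delta_{\mu\nu}=\ell\tr(\gamma_{\mu\mu}\gamma_{\nu\nu}+\gamma_{\mu\nu}^2)-v(1+\delta_{\mu\nu}),\qquad
\Delta'_{\mu\nu}=2\ell\|\gamma_{\mu\nu}\|_2^2-2v\delta_{\mu\nu}.
\]
Both are $O_\prec(L^{-12})$ in the range of Eq.~\eqref{offd}. Let $\chi\ge0$ be smooth with support in $[-a,a]$, and put $\Phi=\exp(-\sum_\mu\chi(\lambda_\mu))$ and $\chi'_\mu=\chi'(\lambda_\mu)$. Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac{d}{d\theta}\EE\Phi=L\,\EE\,\Phi\Big[\frac12\sum_{\mu\nu}\chi'_\mu\chi'_\nu\Delta'_{\mu\nu}
-\frac12\sum_{\mu\nu}\frac{\chi'_\mu-\chi'_\nu}{\lambda_\mu-\lambda_\nu}\Delta_{\mu\nu}-\varsigma\sum_\mu\chi'_\mu\Big],
\end{equation}
where the quotient means $\chi''(\lambda_\mu)$ for $\mu=\nu$.

By Eq.~\eqref{count}, the set $S=\{\mu:|\lambda_\mu|\le2a\}$ has $O_\prec(L^2)$ elements. The first sum is thus $O_\prec(L^{-8})$. The second term can be written as
\begin{equation}\label{second}
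\sum_{\mu\in S}\sum_\nu\Big(\chi'_\mu\re\frac1{\lambda_\nu-\ii L^{10}}+r_{\mu\nu}\Big)\Delta_{\mu\nu},\qquad
|r_{\mu\nu}|\le C\min\Big\{\frac1{1+|\lambda_\nu|},\frac{L^{10}}{\lambda_\nu^2}\Big\}.
\end{equation}
In the part containing $r_{\mu\nu}$, the levels $|\lambda_\nu|\le L^{20}$ contribute $O_\prec(L^2\cdot L^2\cdot L^{-12})$. For the other levels we bound $|\Delta_{\mu\nu}|$ by the sum of the two variances. Equations \eqref{cov} and \eqref{count} give $\sum_\nu|\Delta_{\mu\nu}|/|\lambda_\nu-\ii L^2|\prec1$, so these levels contribute $O_\prec(L^2\cdot L^{-10})$.

For the main part of Eq.~\eqref{second}, put $G'=(H^\theta-\ii L^{10}/D\ell)^{-1}$. By Eq.~\eqref{cov},
\[
\sum_\nu\frac{\Delta_{\mu\nu}}{\lambda_\nu-\ii L^{10}}=\tr\big(\gamma_{\mu\mu}\,\cE(G')\big)-\frac v{3\ell}\tr\cE(G')+O\big(\|\cS(G')\|+L^{-10}\big).
\]
Equations \eqref{exch}, \eqref{stab} and \eqref{P1} with $K=L^{10}$ give $\|\cS(G')\|\prec L^{-9}$ and $\|\cE(G')-\Sigma\|\prec L^{-9/2}$. By Eq.~\eqref{offd}, the real part of the sum is $\varsigma+O_\prec(L^{-9/2})$. It cancels the last term of Eq.~\eqref{interp}.

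Altogether the square bracket in Eq.~\eqref{interp} is $O_\prec(L^{-5/2})$, and it is always bounded by a power of $\ell$. Thus $\frac d{d\theta}\EE\Phi\to0$ uniformly in $\theta$. The matrices $H_1+Z$ and $H_1+Z'-\tau\varsigma$ have the same limiting local statistics.

To the second matrix we apply Theorem~2.2 of Landon, Sosoe and Yau~\cite{lsy}, which reads as follows. Let a deterministic symmetric $N\times N$ matrix have norm at most $N^C$. Suppose that its normalized Stieltjes transform $m$ satisfies $c\le\im m(x+\ii y)\le C$ for $|x-E|\le g'$ and $g\le y\le10$. Here $N^{\delta-1}\le g\le N^{-\delta}$ and $g'\le N^{-\delta}$ for some $\delta>0$. Add $(t/N)^{1/2}W$, where $N^\delta g\le t\le N^{-\delta}g'^2$. Then, at any energy within $g'/2$ of $E$, the correlation functions converge to those of the GOE. The unfolding uses the density of the free convolution with the semicircle law of variance $t$.

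We condition on the matrix $E+\Gamma H_1$. The added term $\Gamma Z'$ corresponds to $t\asymp L/N$, and we take $g'=N^{-1/4}$. Apply Eq.~\eqref{P3} with $K=L^{1/2}$ on the grid of energies $E'$ in a fixed neighbourhood of $E$. It gives
\[
\im m\big(E'+\Gamma\eta\,\omega(E')\big)=\pi f_3(E')+o(1).
\]
The function $\omega$ is bounded and uniformly H\"older continuous, and $\im\omega\ge c$. Put $g=\Gamma\eta\im\omega(E)\asymp L^{1/2}/N$. By Harnack's inequality, $\im m(x+\ii g)\asymp1$ in a fixed neighbourhood of $E$, and $\im m(x+\ii g)=\pi f_3(E)+o(1)$ for $x-E=o(1)$. The Poisson formula extends the first statement to $g\le y\le10$, and the second to $g\le y=o(1)$. So the hypotheses of the cited theorem hold.

The density of the free convolution at $x$ equals $y/\pi t$, where $y=\inf\{y'>0:t\im m(x'+\ii y')\le y'\}$ for some $|x'-x|\le\sqrt t$~\cite{biane}. It is therefore $f_3(E)+o(1)$ at the energy $E+\Gamma\tau\varsigma$ which we need. The bulk process of the GOE is determined by its correlation functions, so their convergence implies convergence in law. This completes the proof of the Theorem.

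\medskip
We can now return to the assumption made in Ref.~\cite{rwr}. For three fermions, a golden--rule width larger than the level spacing does not justify a GOE. That condition, $N\Gamma\gg1$, holds already for $U\gg\ell^{-5/2}$, well inside the localized phase. The GOE is justified once $U$ exceeds the two--particle spacing $\ell^{-2}$ by any power of $\ell$. Across this border the number of principal components jumps from $1$ to at least $\ell^{1-o(1)}$. By Eq.~\eqref{ergodic} it reaches the size $N\Gamma$ of the energy shell at once, up to a factor $\ell^{o(1)}$. At energies $|E|<1$, separate thresholds such as those discussed in Ref.~\cite{wpi} can therefore differ in our model only by factors $\ell^{o(1)}$.

The Theorem does not resolve the window $U=\ell^{-2+o(1)}$, and thus says nothing about logarithmic corrections to the border. Nor does it cover more than three particles. With four, $\|\cF(R_0)\|$ is no longer small, because each two--body matrix element then recurs many times within the energy shell.

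In summary, for three fermions with uniformly distributed single--particle levels and a Gaussian two--body interaction, we have proved \AA berg's criterion at the level of exponents. In the stated ranges of $U$, Fock--space localization and Poisson statistics hold below $\ell^{-2}$. Above it, at energies $|E|<1$, the eigenstates are delocalized and the level fluctuations are those of the GOE.

\begin{thebibliography}{99}

\bibitem{guhr} T.~Guhr, A.~M\"uller--Groeling, and H.A.~Weidenm\"uller, Phys. Rep. 299 (1998) 189.

\bibitem{tbre} J.B.~French and S.S.M.~Wong, Phys. Lett. B 35 (1971) 5; O.~Bohigas and J.~Flores, Phys. Lett. B 35 (1971) 383.

\bibitem{agkl} B.L.~Altshuler, Y.~Gefen, A.~Kamenev, and L.S.~Levitov, Phys. Rev. Lett. 78 (1997) 2803.

\bibitem{rwr} T.~Rupp, H.A.~Weidenm\"uller, and J.~Richert, arXiv:nucl-th/0003053.

\bibitem{aberg} S.~\AA berg, Phys. Rev. Lett. 64 (1990) 3119.

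\bibitem{ss} D.L.~Shepelyansky and O.P.~Sushkov, Europhys. Lett. 37 (1997) 121.

\bibitem{js} Ph.~Jacquod and D.L.~Shepelyansky, Phys. Rev. Lett. 79 (1997) 1837.

\bibitem{wpi} D.~Weinmann, J.--L.~Pichard, and Y.~Imry, arXiv:cond-mat/9705113.

\bibitem{mf} A.D.~Mirlin and Y.V.~Fyodorov, Phys. Rev. B 56 (1997) 13393; I.V.~Gornyi, A.D.~Mirlin, and D.G.~Polyakov, arXiv:1512.01807.

\bibitem{ur} J.--D.~Urbina and K.~Richter, arXiv:2604.12745.

\bibitem{vsw} P.~von Soosten and S.~Warzel, arXiv:1705.00923; Lett. Math. Phys. 109 (2019) 905.

\bibitem{syy} B.~Stone, F.~Yang, and J.~Yin, arXiv:2312.07297.

\bibitem{yy} H.--T.~Yau and J.~Yin, arXiv:2501.01718.

\bibitem{drogin} R.~Drogin, arXiv:2508.05802.

\bibitem{ceh} G.~Cipolloni, L.~Erd\H os, and J.~Henheik, arXiv:2607.02446.

\bibitem{am} M.~Aizenman and S.~Molchanov, Commun. Math. Phys. 157 (1993) 245; M.~Aizenman and S.~Warzel, Random operators (American Mathematical Society, Providence, 2015), Chaps.~6 and 8.

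\bibitem{ces} G.~Cipolloni, L.~Erd\H os, and D.~Schr\"oder, Commun. Math. Phys. 388 (2021) 1005.

\bibitem{xyyy} C.~Xu, F.~Yang, H.--T.~Yau, and J.~Yin, Ann. Probab. 52 (2024) 765.

\bibitem{and} Delocalization and bulk universality for finite--volume Anderson models at weak disorder, arXiv:2612.36895.

\bibitem{bbvh} A.S.~Bandeira, M.T.~Boedihardjo, and R.~van Handel, Invent. Math. 234 (2023) 419.

\bibitem{px} G.~Pisier and Q.~Xu, Commun. Math. Phys. 189 (1997) 667.

\bibitem{hj} R.A.~Horn and C.R.~Johnson, Matrix analysis (Cambridge University Press, Cambridge, 1985), Theorem 4.5.9.

\bibitem{lsy} B.~Landon, P.~Sosoe, and H.--T.~Yau, Adv. Math. 346 (2019) 1137; arXiv:1609.09011.

\bibitem{biane} P.~Biane, Indiana Univ. Math. J. 46 (1997) 705.

\end{thebibliography}
\end{document}
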